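\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\allowdisplaybreaks

\begin{document}
\title{On the lower and upper values of\\ \textit{baccara banque} and related games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{baccara banque}, Banker makes a single move against two Players whose stakes are in the proportions $\theta:1-\theta$. Ethier and Lee found, in a simplified model, that the Players can often guarantee slightly more by correlating their strategies (the upper value) than by randomizing independently (the lower value). We determine how far this can go among all finite games with the same structure, with $n$ Players and payoffs in $[-1,1]$ per unit stake. Up to uniform approximation, the possible pairs of value functions are characterized by five elementary conditions. In particular, the supremum of the difference between the values is exactly twice the sum of all stakes but the largest. If Banker has only two moves, the bound is halved, and no further constant factor can be gained. With two Players, the set of $\theta$ at which the values differ can be any symmetric finite union of open intervals, even if each Player has two pure strategies and Banker has two moves. Finally, in the traditional form of \textit{baccara banque} itself (cards dealt with replacement, only totals seen), the values differ for all $\theta<1$ sufficiently close to 1.
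\end{abstract}

\section{Introduction}\label{intro}

\textit{Baccara banque} is obtained from the two-person game \textit{baccara chemin de fer} by seating a second Player opposite Banker. The two-person game was solved by Kemeny and Snell (1957). For the three-person game, Downton and Lockwood (1976) computed strategies for the Players regarded as a coalition whose members randomize independently. Ethier and Lee (2014) named this solution the \textit{independent cooperative equilibrium} and discovered that it need not exist. The \textit{lower value}, which is what independent Players can guarantee, may be less than the \textit{upper value}, which is what Banker can hold them to. The latter is also what the Players could guarantee if they were allowed to correlate their strategies.

Ethier and Lee computed both values for all stakes $\theta:1-\theta$ in a simplified model, in which Player~2 makes no use of what he sees of Player~1's hand. Three features of their solution stand out. First, the values are very close; at $\theta=1/2$ they differ by about $2.6\times10^{-6}$. Second, within $(0,1/2]$ they agree only on one interval, approximately $[0.2546,0.4329]$, and at two isolated points. Third, both values are largest when the stakes are nearly equal, at $\theta\approx0.496$. Our purpose is to find out how much of this can be improved to a general theorem about games of this kind.

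We must first say which games we mean. Several Players play the same finite two-person game, which we call the \textit{table}, against a common Banker. Each Player has his own independent cards, and his play produces a signal that Banker sees. In baccara the signal is a third card, a decision to stand, or a natural. Banker looks at his own hand and at all of the signals, and then makes one move, which settles every bet. Payoffs per unit stake lie in $[-1,1]$. We call the result a \textit{banque game}.

Given Banker's hand and move, a Player's payoff does not depend on the other Players. Correlation can therefore help only by spoiling Banker's inferences. It is useless if there are no signals, and it is useless if the signals reveal the Players' pure strategies. One might expect from this that the two values are always close.

They are not. Our main result, Theorem~\ref{main}, characterizes for each number $n$ of Players the pairs of functions of the stakes that are uniform limits of lower and upper values. It implies that, for proportions $\theta_1:\cdots:\theta_n$ summing to 1, the supremum over all tables of the difference between the values is exactly
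$$
2\Big(1-\max_i\theta_i\Big).
$$
Thus, with many equal stakes, independent Players can be made to lose almost everything at a table where correlated Players win almost everything. The characterization also shows that dividing a stake between two Players never hurts independent Players but can hurt correlated ones.

The tables in Theorem~\ref{main} are large and artificial, so we then return toward baccara in three steps. If Banker can only draw or stand, the difference is at most $1-\max_i\theta_i$, and no smaller constant multiple of this is a valid bound (Theorem~\ref{two}). If there are two Players, each with only two pure strategies, and Banker can only draw or stand, the independent cooperative equilibrium can still fail to exist on exactly any prescribed symmetric finite union of open intervals (Theorem~\ref{sets}). In the same class the best split of the stakes can be anywhere, and the equal split can be the worst. Last, Ethier and Lee established nonexistence only in their simplified model. We prove it, for $\theta$ sufficiently close to 1, in the traditional model that Downton and Lockwood studied (Theorem~\ref{trad}).

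In the terminology of von Stengel and Koller (1997), the lower value is the team-maxmin value. For general team games, its ratio to the correlated value was bounded by Basilico et al.\ (2017) and Celli and Gatti (2018), and the additive duality gap was studied by Schulman and Vazirani (2019). In those papers the payoff may depend jointly on the teammates' actions, so their lower bounds do not apply to banque games. Closer in spirit to Theorem~\ref{main} is the result of Lehrer, Solan, and Viossat (2011), who characterized the possible pairs of Nash and correlated equilibrium payoff sets of bimatrix games. Our construction borrows two classical ideas. One is to let players name the coalition they wish to join, which von Neumann and Morgenstern (1944) used to realize a given characteristic function. The other is the authentication code of Gilbert, MacWilliams, and Sloane (1974) and Wegman and Carter (1981).

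\section{Evaluation of the payoffs}\label{payoffs}

A \textit{table} consists of finite sets $U$ (a Player's pure strategies), $K$ (signals), $J$ (Banker's hands), and $B$ (Banker's moves), a distribution $q$ on $J$, a distribution $P(\cdot\mid u)$ on $K$ for each $u\in U$, and a function $h:U\times K\times J\times B\to[-1,1]$, which gives a Player's expected gain per unit stake.

Fix $n\ge2$. The Players choose a profile $\bm u\in U^n$. Independently of one another, signals $k_i$ are drawn from $P(\cdot\mid u_i)$ and Banker's hand $j$ is drawn from $q$. A pure strategy of Banker is a map $T:K^n\times J\to B$, and Player~$i$'s expected gain per unit stake is
$$
A_i(\bm u,T):=\sum_{j\in J}\sum_{\bm k\in K^n}q(j)\prod_{l=1}^nP(k_l\mid u_l)\;h(u_i,k_i,j,T(\bm k,j)).
$$
The simplified model of Ethier and Lee (2014) is a case with $n=2$, $|U|=2$ (draw or stand on 5), $|K|=12$, and $|B|=2$.

For stakes $\bm a\in\mathbb R_+^n$, a distribution $\pi$ on $U^n$ guarantees the Players
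$$
W_{\bm a}(\pi):=\min_T\sum_{\bm u}\pi(\bm u)\sum_{i=1}^na_iA_i(\bm u,T).
$$
The \textit{lower value} $\lv(\bm a)$ is the maximum of $W_{\bm a}(\pi)$ over product distributions, and the \textit{upper value} $\uv(\bm a)$ is the maximum over all distributions. By the minimax theorem, $\uv(\bm a)$ is also the least amount to which a mixed strategy of Banker can hold the Players. The independent cooperative equilibrium \textit{exists} if $\lv(\bm a)=\uv(\bm a)$, that is, if some product distribution maximizes $W_{\bm a}$ (Ethier and Lee 2014, Proposition~1).

Write $|\bm a|:=\sum_i|a_i|$ and $\Delta_n:=\{\bm a\in\mathbb R_+^n:|\bm a|=1\}$. For a set $S$ of Players, let $\bm a_S$ be $\bm a$ with the coordinates outside $S$ replaced by 0. We call a pair $(F,G)$ of real functions on $\mathbb R_+^n$ \textit{admissible} if it has the following properties, the first three being required of both $V=F$ and $V=G$.
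\begin{itemize}
\item[(i)] $V$ is symmetric in its arguments, and $V(\lambda\bm a)=\lambda V(\bm a)$ for $\lambda\ge0$.
\item[(ii)] $|V(\bm a)-V(\bm a')|\le|\bm a-\bm a'|$.
\item[(iii)] $V(\bm a)\ge V(\bm a_S)+V(\bm a_{S^c})$ for every $S$.
\item[(iv)] $F(a_1,a_2,a_3,\ldots,a_n)\ge F(a_1+a_2,0,a_3,\ldots,a_n)$.
\item[(v)] $F\le G$, with equality at $(1,0,\ldots,0)$.
\end{itemize}
Notice that (i) and (ii) give $|V(\bm a)|\le|\bm a|$.

\begin{proposition}\label{nec}
For every table, the pair $(\lv,\uv)$ is admissible.
\end{proposition}

\begin{proof}
Properties (i) and (ii) follow from the definitions and $|A_i|\le1$.

Banker may ignore the signals of the Players outside $S$. Hence $W_{\bm a_S}(\pi)$ is at most what the marginal of $\pi$ on $U^S$ guarantees in the game in which only the Players in $S$ are seated. Equality holds if the strategies inside $S$ are independent of those outside, because the outside signals are then only a randomizing device for Banker. It follows that $\lv(\bm a_S)$ and $\uv(\bm a_S)$ are the values of the smaller game. Taking $|S|=1$ gives the equality in (v), and $\lv\le\uv$ is clear.

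For (iii), let $S$ and $S^c$ use their own optimal strategies independently of each other, and note that $W_{\bm a}(\pi)\ge W_{\bm a_S}(\pi)+W_{\bm a_{S^c}}(\pi)$.

For (iv), put $\bm a':=(a_1+a_2,0,a_3,\ldots,a_n)$ and $\bm a'':=(0,a_1+a_2,a_3,\ldots,a_n)$. Take an optimal product distribution for $\bm a'$, and obtain $\pi$ from it by letting Player~2 independently use Player~1's mixed strategy. By the second paragraph, $W_{\bm a'}(\pi)=W_{\bm a''}(\pi)=\lv(\bm a')$. Now $W_{\bm a}(\pi)$ is concave in $\bm a$, and $\bm a$ is a convex combination of $\bm a'$ and $\bm a''$. Hence $\lv(\bm a)\ge\lv(\bm a')$.
\end{proof}

\section{Lower and upper values}\label{values}

We now show that there are no other restrictions, up to approximation.

\begin{theorem}\label{main}
Let $n\ge2$. A pair $(F,G)$ of real functions on $\mathbb R_+^n$ is admissible if and only if, for every $\varepsilon>0$, there is a table such that
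$$
|\lv(\bm a)-F(\bm a)|\le\varepsilon|\bm a|\quad\text{and}\quad|\uv(\bm a)-G(\bm a)|\le\varepsilon|\bm a|\qquad\text{for all }\bm a\in\mathbb R_+^n.
$$
\end{theorem}

In our table each Player joins a \textit{club}. Banker pays the members of a club according to a vector that he selects from a menu. The following lemma provides a menu that is worth $V(\bm t)$ to a club with stakes $\bm t$, and at most $V(\bm a)$ to a club with any other stakes $\bm a$.

\begin{lemma}\label{menu}
Let $V$ satisfy {\rm(i)} and {\rm(ii)}, let $\bm t\in\Delta_n$, and let $X(V,\bm t)$ be the set of vertices of the polytope $\{\bm x\in[-1,1]^n:\bm t\cdot\bm x\ge V(\bm t)\}$. For every $\bm a\in\mathbb R_+^n$ there is an $\bm x\in X(V,\bm t)$ with $\bm a\cdot\bm x\le V(\bm a)$.
\end{lemma}

\begin{proof}
The polytope contains $(1,\ldots,1)$, and the minimum of $\bm a\cdot\bm x$ over it is attained at a vertex. By linear programming duality this minimum is
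$$
\max_{\lambda\ge0}\min_{\bm x\in[-1,1]^n}\big[\lambda V(\bm t)+(\bm a-\lambda\bm t)\cdot\bm x\big]=\max_{\lambda\ge0}\big[V(\lambda\bm t)-|\bm a-\lambda\bm t|\big],
$$
which is at most $V(\bm a)$ by (ii).
\end{proof}

There will be open clubs, with menus made from $F$, and secret clubs, with menus made from $G$. A secret club loses everything if Banker can name it, and this prevents independent Players from meeting in one. The signals must tell Banker which Players are together, so that he can select from the menus correctly, without telling him which club they are in.

\begin{proof}[Proof of Theorem~\ref{main}]
Admissibility is preserved under pointwise limits, so the ``if'' part follows from Proposition~\ref{nec}. Let $(F,G)$ be admissible.

\textit{The table.} Put $\delta:=\varepsilon/4$, and let $D\subset\Delta_n$ be a finite set within distance $\delta$ of every point of $\Delta_n$. Choose an integer $M\ge\max(n,3n^3/\varepsilon)$, a prime $Q\ge M^2$, and disjoint subsets $Z_1,\ldots,Z_n$ of the field $\mathbb F_Q$, each of size $M$. A \textit{key} is a polynomial over $\mathbb F_Q$ of degree at most $n$. Two distinct keys agree at no more than $n$ points, and the values of a uniformly random key at any $n+1$ distinct points are independent and uniform.

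There is an \textit{open club} $\bm t$ for each $\bm t\in D$, with menu $X(F,\bm t)$. There is a \textit{secret club} $(\bm t,f)$ for each $\bm t\in D$ and each key $f$, with menu $X(G,\bm t)$. A Player's pure strategy consists of a club and a \textit{seat} $r\in\{1,\ldots,n\}$. Several Players may choose the same seat. In the open club $\bm t$, a Player's signal is $(\bm t,r)$. In the secret club $(\bm t,f)$, it is $(\bm t,r)$ together with a \textit{point} $(z,f(z))$, where $z$ is uniform on $Z_r$.

Banker has no hand. His move consists of a vector $\bm x^c$ from the menu of each club $c$, together with a set $\Lambda\subset\mathbb F_Q^2$ of at most $3nM$ points. A key $f$ is \textit{exposed} if $\Lambda$ contains $(z,f(z))$ and $(z',f(z'))$ for two distinct elements $z,z'$ of the same set $Z_s$, for some $s$. A Player in seat $r$ of club $c$ gains $x^c_r$ per unit stake, unless $c$ is a secret club with an exposed key, in which case he gains $-1$.

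By (i) it suffices to consider stakes $\bm\theta\in\Delta_n$.

\textit{Strategies for the Players.} Choose $\bm t\in D$ with $|\bm t-\bm\theta|\le\delta$. For $V=F$ or $G$ and every $\bm x\in X(V,\bm t)$,
\begin{equation}\label{net}
\bm\theta\cdot\bm x\ge\bm t\cdot\bm x-\delta\ge V(\bm t)-\delta\ge V(\bm\theta)-2\delta.
\end{equation}
If each Player~$i$ takes seat $i$ in the open club $\bm t$, we obtain $\lv(\bm\theta)\ge F(\bm\theta)-2\delta$.

Next let each Player~$i$ take seat $i$ in the secret club $(\bm t,f)$, where the common key $f$ is uniformly random. Fix a pure strategy of Banker and condition on the points $(z_i,f(z_i))$, $1\le i\le n$, which determine his move. Each $Z_s$ contains only one of the $z_i$. So $f$ can be exposed only if its graph passes through some $(z,y)\in\Lambda$ with $z\notin\{z_1,\ldots,z_n\}$. For each such point this has conditional probability $1/Q$. Hence $f$ is exposed with probability at most $3nM/Q\le3n/M$, and \eqref{net} gives
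$$
\uv(\bm\theta)\ge G(\bm\theta)-2\delta-6n/M\ge G(\bm\theta)-\varepsilon.
$$

\textit{A response for Banker.} Fix a strategy $\pi$ of the Players. If $\pi$ is a product, call a key \textit{heavy} if some Player uses it with probability at least $1/M$. There are at most $nM$ heavy keys. If $\pi$ is not a product, call no key heavy. Banker puts into $\Lambda$ the points shown by the Players and, for each heavy key, two points of its graph over $Z_1$. Thus $|\Lambda|\le n+2nM\le3nM$, and all heavy keys are exposed.

Call a Player a \textit{suspect} for club $c$ if his signal could have come from a member of $c$. Let $a^c_r$ be the total stake of the suspects for $c$ whose seat is $r$. Banker can compute $\bm a^c\in\mathbb R_+^n$ from the signals. He selects $\bm x^c$ by applying Lemma~\ref{menu} to $\bm a^c$.

Let $\Omega_0$ be the event that
\begin{itemize}
\item[(a)] no two Players show points with the same first coordinate;
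\item[(b)] no Player's point lies on the graph of another Player's key, unless their keys are equal; and
\item[(c)] if $\pi$ is a product, no two Players use the same key unless it is heavy.
\end{itemize}
The probabilities that (a), (b), and (c) fail are at most $\binom n2/M$, $n(n-1)n/M$, and $\binom n2/M$, respectively, the last by independence. Their sum is less than $n^3/M$.

Suppose $\Omega_0$ occurs, and let $c$ be a club whose set $S$ of members is nonempty. By (b), the suspects for $c$ are exactly its members. We bound their total gain in three cases.

If $c$ is open, the gain is $\bm a^c\cdot\bm x^c\le F(\bm a^c)$. The vector $\bm a^c$ arises from $\bm\theta_S$ by merging and permuting coordinates, so the gain is at most $F(\bm\theta_S)$ by (i) and (iv).

If $c$ is secret and its key is exposed, the gain is $-|\bm\theta_S|\le F(\bm\theta_S)$.

If $c$ is secret and its key is not exposed, then its members have distinct seats, since by (a) two members in one seat would expose the key. So $\bm a^c$ is a permutation of $\bm\theta_S$, and the gain is at most $G(\bm\theta_S)$. If moreover $\pi$ is a product, then $|S|=1$ by (c), and $G(\bm\theta_S)=F(\bm\theta_S)$ by (i) and (v).

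The sets $S$ partition the Players. By (iii) and $F\le G$, the total gain on $\Omega_0$ is at most $G(\bm\theta)$, and it is at most $F(\bm\theta)$ if $\pi$ is a product. Off $\Omega_0$ it exceeds these bounds by at most 2. Since $2n^3/M\le\varepsilon$, we conclude that $\lv(\bm\theta)\le F(\bm\theta)+\varepsilon$ and $\uv(\bm\theta)\le G(\bm\theta)+\varepsilon$.
\end{proof}

\begin{corollary}\label{gap}
For every $n\ge2$ and $\bm\theta\in\Delta_n$, the supremum of $\uv(\bm\theta)-\lv(\bm\theta)$ over all tables is $2(1-\max_i\theta_i)$. For each $n$, one sequence of tables approaches it uniformly in $\bm\theta$.
\end{corollary}

\begin{proof}
Let $w$ be the common value of $\lv$ and $\uv$ at $(1,0,\ldots,0)$. By (i) and (ii), both $\lv(\bm\theta)$ and $\uv(\bm\theta)$ are within $1-\max_i\theta_i$ of $w\max_i\theta_i$. This gives the upper bound. For the lower bound, apply Theorem~\ref{main} to
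$$
F(\bm a):=-|\bm a|,\qquad G(\bm a):=|\bm a|-2\max_ia_i=\min_i\,(|\bm a|-2a_i).
$$
As a minimum of linear functions with coefficients $\pm1$, $G$ satisfies (ii) and (iii). The other conditions are clear.
\end{proof}

\begin{remark}
Property (iv) can fail for the upper value. Let $n=3$ and $F(\bm a):=-|\bm a|$, and let $G(\bm a)$ be $-|\bm a|$ plus the median of $a_1,a_2,a_3$. This pair is admissible. For (iii), note that one of $\bm a_S$ and $\bm a_{S^c}$ has median 0. But $G(\frac12,0,\frac12)=-\frac12$ and $G(\frac14,\frac14,\frac12)=-\frac34$. So at some tables correlated Players are hurt by dividing a stake between two hands.
\end{remark}

\section{Draw-or-stand games}\label{draw}

In baccara Banker has only two moves. This restriction halves the bound of Corollary~\ref{gap}.

\begin{theorem}\label{two}
If $|B|=2$, then $\uv(\bm\theta)-\lv(\bm\theta)\le1-\max_i\theta_i$ for all $n\ge2$ and $\bm\theta\in\Delta_n$. For each $\theta\in(0,1/2)$ there is a table with $|B|=2$ and $|U|=4$ such that
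$$
\uv(\theta,1-\theta)-\lv(\theta,1-\theta)\ge\theta\Big(1-\sqrt{\theta/(1-\theta)}\,\Big).
$$
In particular, the upper bound becomes false if it is multiplied by any constant less than $1$.
\end{theorem}

\begin{proof}
Write the two values of $h(u,k,j,\cdot)$ as $m(u,k,j)\pm d(u,k,j)$, where $|m|+|d|\le1$, and let $m_i$ and $d_i$ denote these functions evaluated at $(u_i,k_i,j)$. Banker chooses the sign, so
\begin{equation}\label{abs}
W_{\bm\theta}(\pi)=\sum_i\theta_iE[m_i]-E\Big|\sum_i\theta_iE[d_i\mid\bm k,j]\Big|.
\end{equation}

Suppose $\theta_1$ is the largest stake. Let $\pi$ attain $\uv(\bm\theta)$, and let $\pi'$ be the product of its marginals, with expectation $E'$. Under $\pi$ define $X_i:=E[d_i\mid k_i,j]$ and $Y_i:=E[d_i\mid k_1,j]$, and regard these as fixed functions of the signals and $j$. Note that $Y_1=X_1$. Each triple $(u_i,k_i,j)$ has the same law under $\pi$ and $\pi'$. Therefore \eqref{abs} and Jensen's inequality give
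$$
W_{\bm\theta}(\pi)\le\sum_i\theta_iE[m_i]-E'\Big|\sum_i\theta_iY_i\Big|,\qquad
W_{\bm\theta}(\pi')=\sum_i\theta_iE[m_i]-E'\Big|\sum_i\theta_iX_i\Big|.
$$
Hence $\uv(\bm\theta)-\lv(\bm\theta)\le\sum_{i\ge2}\theta_iE'|X_i-Y_i|$. For $i\ge2$, under $\pi'$ and given $j$, the variables $X_i$ and $Y_i$ are independent and have the same mean $E[d_i\mid j]$. So $E'[X_iY_i]\ge0$. Since $|x-y|\le1-xy$ for $x,y\in[-1,1]$, we have $E'|X_i-Y_i|\le1$, and the upper bound follows.

For the example put $s:=\sqrt{\theta/(1-\theta)}$, so that $2\theta\le s<1$. Banker has no hand. A Player chooses a sign $u=\pm1$ and chooses to be \textit{loud} or \textit{quiet}. A loud Player shows $k=\pm1$ with probability $(1+suk)/2$ and has $m=0$ and $d=k$. A quiet Player shows $k=0$ and has $m=s-1$ and $d=-su$.

Let Player~1 be loud and Player~2 quiet, with a common uniform sign $u$. Then $E[u\mid k_1]=sk_1$, and the sum inside the absolute value in \eqref{abs} is $\theta k_1-(1-\theta)s^2k_1=0$. Thus $\uv(\theta,1-\theta)\ge(1-\theta)(s-1)$.

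Now let the Players be independent. Banker sees who is loud, so we may condition on this, and their signs remain independent. If both are quiet, \eqref{abs} is at most $s-1$. If both are loud, it is at most $-(1-2\theta)\le s-1$. If just one is loud, with stake $\alpha$ and signal $k$, it equals $(1-\alpha)(s-1)-E|\alpha k+b|$ for some constant $b$. Each value of $k$ has probability at least $(1-s)/2$, so $E|\alpha k+b|\ge\alpha(1-s)$, and again \eqref{abs} is at most $s-1$. Thus $\lv(\theta,1-\theta)\le s-1$, and the values differ by at least $\theta(1-s)$.
\end{proof}

\section{Existence of the independent cooperative equilibrium}\label{exist}

From now on there are two Players, with stakes $\theta$ and $1-\theta$. The \textit{failure set} of a table is the set of $\theta\in(0,1)$ at which the independent cooperative equilibrium does not exist. In the simplified model of \textit{baccara banque} it consists of seven open intervals. The next result is exact, and its examples are $2\times2\times2^N$ games, as that model is.

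\begin{theorem}\label{sets}
A set $I\subset(0,1)$ is the failure set of some table if and only if it is a finite union of open intervals and is invariant under $\theta\mapsto1-\theta$. If such a set has $R$ components, the table can be chosen with $|U|=|B|=2$, $|K|=3$, and $|J|=4R+4$.
\end{theorem}

\begin{proof}
The two values are continuous and symmetric in $\theta$. They are obtained from polynomials by taking maxima and minima over semialgebraic sets, so they are semialgebraic by the Tarski--Seidenberg theorem (Bochnak, Coste, and Roy 1998, Chapter~2). The failure set is therefore a symmetric open semialgebraic subset of $(0,1)$, and such a set has the stated form.

\textit{The table.} Let $I$ be given. Take $U=\{-1,1\}$ and $K=\{-1,0,1\}$. A Player using $u$ shows $k=u$ or $k=0$, each with probability $1/2$. Banker's hands are equally likely. If he stands, all payoffs are 0. If he draws with hand $j$, a Player loses $g_j(u,k)/2$ per unit stake, where $|g_j|\le2$.

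There are $2R+2$ \textit{basic} hands. The \textit{special} one has $g(u,0)=u$ and $g(u,\pm1)=0$. Each of the others has a type $(t,\zeta)\in[0,1]\times\{-1,1\}$ and
$$
g(u,1)=t-1,\qquad g(u,0)=t+\zeta u,\qquad g(u,-1)=c:=\frac1{2R+1}.
$$
We use one hand of type $(0,1)$ and, for each component $(\alpha,\beta)$ of $I$, one of type $(\alpha,1)$ and one of type $(\beta,-1)$. Each basic hand also has a \textit{mirror} hand, with payoff function $g(-u,-k)$.

Write a strategy of the Players as
$$
\pi(u_1,u_2)=(1+\sigma_1u_1+\sigma_2u_2+\tau u_1u_2)/4.
$$
It is a product if and only if $\tau=\sigma_1\sigma_2$. It guarantees $-L(\bm\sigma,\tau)/(2|J|)$, where
\begin{equation}\label{L}
L(\bm\sigma,\tau):=\sum_{j\in J}\sum_{\bm\kappa\in K^2}\Big(E\big[\theta g_j(u_1,k_1)+(1-\theta)g_j(u_2,k_2);\ \bm k=\bm\kappa\big]\Big)^+.
\end{equation}
Each summand is convex in $(\bm\sigma,\tau)$. Because of the mirror hands, $L(-\bm\sigma,\tau)=L(\bm\sigma,\tau)$, and therefore
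\begin{equation}\label{mid}
L(\bm\sigma,\tau)\ge L(\bm0,\tau).
\end{equation}

\textit{The effect of a small correlation.} Let $\varphi(\tau):=4L(\bm0,\tau)$ for $\tau\in[-1,1]$. A hand and its mirror contribute equally when $\bm\sigma=\bm0$, so $\varphi$ is 8 times the contribution of the basic hands. When $\bm\sigma=\bm0$, a pair of nonzero signals has probability $(1+\tau k_1k_2)/16$. The pairs $(k,0)$ and $(0,k)$ with $k\ne0$ have probability $1/8$ each, and the hidden strategy then has conditional mean $k\tau$. The pair $(0,0)$ contributes a constant. It follows that the special hand contributes $|\tau|$ to $\varphi$.

Consider a hand of type $(t,\zeta)$. For small $|\tau|$, the pairs $(-1,0)$ and $(0,-1)$ together contribute $c+t-\zeta\tau$ to $\varphi$. The four pairs of nonzero signals contribute $(1+\tau)c/2+(1-\tau)c'/2$, where
$$
c':=\big(\theta(t-1)+(1-\theta)c\big)^++\big(\theta c+(1-\theta)(t-1)\big)^+\in[0,c].
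$$
Adding the pairs $(1,0)$ and $(0,1)$, we find that this hand contributes a constant plus
\begin{equation}\label{hand}
(e-\zeta)\tau+\big(t-\theta+(1-\theta)\zeta\tau\big)^++\big(t-(1-\theta)+\theta\zeta\tau\big)^+,
\end{equation}
where $e:=(c-c')/2\in[0,c/2]$.

For type $(0,1)$, \eqref{hand} is $(e-1)\tau$ near 0. For the types $(\alpha,1)$ and $(\beta,-1)$ taken together, the terms $-\zeta\tau$ cancel, and the sum of the four positive parts has right derivative at 0 equal to
$$
-(1-\theta)1_{(\alpha,\beta)}(\theta)-\theta\,1_{(\alpha,\beta)}(1-\theta).
$$
Its left derivative is no larger, by convexity. Let $\bar e\in[0,1/2]$ be the sum of the $2R+1$ numbers $e$. Summing over the hands and using the symmetry of $I$, we obtain
\begin{equation}\label{deriv}
\varphi'(0+)=\bar e-1_I(\theta),\qquad\varphi'(0-)\le\bar e-2<0.
\end{equation}

\textit{Conclusion.} If $\theta\notin I$, then $\tau=0$ minimizes the convex function $\varphi$ by \eqref{deriv}. By \eqref{mid} the uniform distribution, which is a product, minimizes $L$.

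If $\theta\in I$, then $\varphi'(0+)<0$, so every minimizer of $\varphi$ is positive. Let $(\bm\sigma,\tau)$ minimize $L$. Then equality holds in \eqref{mid}, and $\tau>0$. This equality forces each convex summand of \eqref{L}, evaluated at $(\bm0,\tau)$, to equal the average of its values at $(\pm\bm\sigma,\tau)$. At $\bm\kappa=(0,0)$, the special hand and its mirror together contribute $|\theta\sigma_1+(1-\theta)\sigma_2|/4$, so this quantity must vanish. Hence $\sigma_1\sigma_2\le0<\tau$, and no minimizer is a product.
\end{proof}

\begin{remark}
Nor need nearly equal stakes be best in this class. Fix $\theta_0\in(0,1/2)$, let $U=\{0,1\}$, and let the signal reveal $u$. Let a Player's payoffs when Banker stands and draws be $0$ and $\theta_0$ if $u=0$, and $1-2\theta_0$ and $-\theta_0$ if $u=1$. Then $W_{\bm\theta}$ is linear in $\pi$, and a comparison of the four pure profiles shows that, for $\theta\le1/2$, both values equal $\min\{(1-2\theta_0)\theta,\ \theta_0(1-2\theta)\}$. The best split is $\theta_0:1-\theta_0$, and the equal split is worse than every other split with $0<\theta<1$.
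\end{remark}

\section{The traditional game}\label{traditional}

We return to \textit{baccara banque} itself, assuming as usual that cards are dealt with replacement and that only two-card totals, not compositions, are seen. Totals are computed modulo 10, and the higher total wins at even odds. A two-card total $i$ and a card value $k$ have probabilities $q(i)=(16+9\delta_{i,0})/169$ and $q'(k)=(1+3\delta_{k,0})/13$, for $0\le i,k\le9$. A two-card total of 8 or 9 is a \textit{natural}, and it settles the bets involving that hand at once. Otherwise a Player draws on 0--4, stands on 6 or 7, and has a choice on 5. His signal is his third card, or 10 if he stands, or 11 if he has a natural. Banker draws or stands knowing both signals and his own total $j$.

In the \textit{traditional} game Player~2 sees Player~1's signal before he chooses, so he has $2^{12}$ pure strategies. This is not a banque game in the sense of Section~\ref{payoffs}, but its lower and upper values are defined in the same way. Player~1's stake is $\theta$.

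We will use the solution of the two-person game (Kemeny and Snell 1957; see also Ethier and G\'amez 2013). Player's unique optimal strategy is to draw on 5 with probability $9/11$. Against it, Banker has a strict preference at every decision except when Player stands and $j=6$. In particular, when Player stands he draws on 0--5 and stands on 7. In the exceptional case, his optimal strategy draws with probability $859/2288$, and this probability is unique.

\begin{theorem}\label{trad}
Under the above assumptions there is a $\theta_*<1$ such that the traditional game has no independent cooperative equilibrium for any $\theta\in(\theta_*,1)$.
\end{theorem}

\begin{proof}
A hand that draws keeps its total with probability $3/13$ and otherwise receives a uniformly distributed total. So drawing on $j$ against a final total $i$ gains $g_j(i)/13$ over standing, where $g_j(i):=9-2i-10\,\mathrm{sgn}(j-i)$. As functions of $i=0,\ldots,9$,
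\begin{align*}
g_5&=(-1,-3,-5,-7,-9,-1,7,5,3,1),\\
g_6&=(-1,-3,-5,-7,-9,-11,-3,5,3,1).
\end{align*}
Arguments of $g_6$ are read modulo 10. Against a Player who draws on 5 with probability $p$ and shows $k$, Banker's conditional gain from drawing on 6 is $x_k(p)/13$. Here $x_{11}(p)=0$, $x_{10}(p)=(11p-9)/(3-p)$, and
$$
x_k(p)=\frac{n_k+16p\,g_6(5+k)}{89+16p},\qquad n_k:=9g_6(k)+16\sum_{i=0}^4g_6(i+k),\qquad0\le k\le9.
$$
We find that
\begin{equation}\label{nk}
(n_0,\ldots,n_9)=(-409,-587,-605,-463,-321,-179,53,125,-53,-231).
\end{equation}
For every $p\in[0,1]$, $x_6(p)$ and $x_7(p)$ are positive, and $x_k(p)$ is negative for the other eight card values.

Suppose the equilibrium exists along a sequence of $\theta<1$ tending to 1. For each such $\theta$, take a saddle point of the game between the coalition and Banker in which the Players are independent. Let $p_1$ be the probability that Player~1 draws on 5, and $p_2$ the probability that Player~2 draws on 5 after Player~1 stands. Let $r(k)$ be the probability that Banker draws on 6 when Player~1 stands and Player~2 shows $k$, and put $\bar r:=\sum_{k=0}^9q'(k)r(k)$. Passing to a subsequence, we may assume that the strategies converge to a saddle point for $\theta=1$. We mark the limits with a star.

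When $\theta=1$ and the Players are independent, Player~2's signal is only a randomizing device for Banker. The value is therefore that of the two-person game, and $p_1^*=9/11$. Moreover, Banker's limiting strategy, averaged over the signal generated by any fixed pure strategy of Player~2, holds Player~1 to that value, so it is optimal in the two-person game. Letting $u\in\{0,1\}$ indicate whether this pure strategy draws on 5 after Player~1 stands, we get
$$
(89+16u)\,\bar r^*+(48-16u)\,r^*(10)+32\,r^*(11)=169\cdot\frac{859}{2288},\qquad u=0,1.
$$
Thus
\begin{equation}\label{constraints}
r^*(10)=\bar r^*,\qquad137\,\bar r^*+32\,r^*(11)=\frac{11167}{176}\approx63.45,
\end{equation}
and in particular $2/13<\bar r^*<1$.

Banker's gain from drawing in the situation governed by $r(k)$ has the sign of $\theta x_{10}(p_1)+(1-\theta)x_k(p_2)$. He makes a best response, and all twelve situations have positive probability. Hence
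\begin{equation}\label{order}
x_k(p_2^*)>x_l(p_2^*)\text{ and }r^*(l)>0\quad\text{imply}\quad r^*(k)=1.
\end{equation}
Since $\bar r^*>2/13$, we have $r^*(l)>0$ for some card value $l\ne6,7$. Therefore $r^*(6)=r^*(7)=1$.

Next we show that $p_2=0$ for $\theta$ near 1. For such $\theta$ we have $0<p_1<1$, and after Player~1 stands Banker draws on 0--5 and stands on 7 whatever Player~2 shows. If Banker also stood on 6, the probabilities that he has no natural and ends with $0,\ldots,9$ would be
$$
(13)^{-3}(180,153,153,153,153,153,313,313,105,105).
$$
The inner product of this integer vector with $g_5$ is 171. Allowing for Banker's draws on 6, Player~2's own gain from drawing on 5 after Player~1 stands is thus a positive multiple of
$$
\gamma(r):=171-208\sum_{k=0}^9q'(k)r(k)g_6(5+k)+208\,r(10)g_6(5).
$$
Using $r^*(10)=\bar r^*$ and $g_6\ge g_6(5)=-11$, and keeping only the terms $k=6,7$, we have
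$$
\gamma(r^*)=171-208\sum_{k=0}^9q'(k)r^*(k)[g_6(5+k)+11]\le171-16(8+6)<0.
$$
So $\gamma(r)<0$ for $\theta$ near 1. Take any pure strategy in the support of Player~2's strategy. Paired with either pure strategy of Player~1, it is a best response of the coalition. It therefore remains one when Player~1 draws on 5 with probability exactly $9/11$. If it drew on 5 after Player~1 stands, changing that one decision would strictly increase Player~2's gain. It would not affect Player~1's gain, because $x_{10}(9/11)=0$. This is impossible, so $p_2=0$.

Finally, $x_{10}(0)=-3$. By \eqref{nk}, $x_k(0)<-3$ for $0\le k\le4$, while $x_k(0)>-3$ for $5\le k\le9$ and $k=11$. Since $0<r^*(10)<1$, \eqref{order} gives $r^*(k)=0$ in the first group and $r^*(k)=1$ in the second. Then $137\,\bar r^*+32\,r^*(11)=137\cdot5/13+32>84$, which contradicts \eqref{constraints}.
\end{proof}

\section{Summary}

In a banque game, Banker answers several Players with one move after seeing a signal from each. Its lower and upper values are symmetric, homogeneous, Lipschitz, and superadditive functions of the stakes. They are ordered, they agree for a single Player, and the lower value does not decrease when a stake is divided. Up to uniform approximation, nothing else can be said about them in general. With payoffs in $[-1,1]$, the supremum of their difference is $2(1-\max_i\theta_i)$.

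If Banker has two moves, the difference is at most half of this. For two Players that bound is asymptotically attained as the smaller stake tends to 0, although we have not found the exact supremum for fixed stakes. Among $2\times2\times2^N$ banque games, the independent cooperative equilibrium can fail on any symmetric finite union of open intervals. Thus the closeness of the values found by Ethier and Lee, the shape of the set where they agree, and the location of their maximum all depend on the particular rules of baccara. Nonexistence, on the other hand, does not depend on their simplifying assumption. It also occurs in the traditional game when Player~2's share of the stakes is sufficiently small.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Basilico, N., Celli, A., De Nittis, G., and Gatti, N. (2017). Team-maxmin equilibrium: efficiency bounds and algorithms. \textit{Proc.\ AAAI 2017}. arXiv:1611.06134.
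\item Bochnak, J., Coste, M., and Roy, M.-F. (1998). \textit{Real Algebraic Geometry}. Springer, Berlin.
\item Celli, A. and Gatti, N. (2018). Computational results for extensive-form adversarial team games. \textit{Proc.\ AAAI 2018}. arXiv:1711.06930.
\item Downton, F. and Lockwood, C. (1976). Computer studies of baccarat, II: Baccarat-banque. \textit{J. Roy.\ Statist.\ Soc.\ Ser.~A} \textbf{139} 356--364.
\item Ethier, S. N. and G\'amez, C. (2013). A game-theoretic analysis of \textit{baccara chemin de fer}. arXiv:1305.5468.
\item Ethier, S. N. and Lee, J. (2014). On the three-person game \textit{baccara banque}. arXiv:1410.7052.
\item Gilbert, E. N., MacWilliams, F. J., and Sloane, N. J. A. (1974). Codes which detect deception. \textit{Bell System Tech.\ J.} \textbf{53} 405--424.
\item Kemeny, J. G. and Snell, J. L. (1957). Game-theoretic solution of baccarat. \textit{Amer.\ Math.\ Monthly} \textbf{64} 465--469.
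\item Lehrer, E., Solan, E., and Viossat, Y. (2011). Equilibrium payoffs of finite games. \textit{J. Math.\ Econom.} \textbf{47} 48--53.
\item Schulman, L. J. and Vazirani, U. V. (2019). The duality gap for two-team zero-sum games. \textit{Games Econom.\ Behav.} \textbf{115} 336--345.
\item von Neumann, J. and Morgenstern, O. (1944). \textit{Theory of Games and Economic Behavior}. Princeton University Press, Princeton.
\item von Stengel, B. and Koller, D. (1997). Team-maxmin equilibria. \textit{Games Econom.\ Behav.} \textbf{21} 309--321.
\item Wegman, M. N. and Carter, J. L. (1981). New hash functions and their use in authentication and set equality. \textit{J. Comput.\ System Sci.} \textbf{22} 265--279.
\end{list}

\end{document}
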